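# Drift-Maximizing Mutation Rates for the (1+λ) EA on OneMax Are Optimal up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the (1+λ) EA on OneMax that uses, in every generation, the mutation rate of largest expected progress (drift). For all $n$ and all $\lambda\le\exp(n^{1/1000})$, we prove that its expected number of generations is within an absolute constant of the best achievable by any control of the rate. The competitor may remember all search points and choose any of them as parent.

The same holds for operators that flip a prescribed number of bits. If this number may differ between offspring, drift maximization attains the $\lambda$-parallel unary unbiased black-box complexity up to a constant number of generations. The best previous additive bound was $O(n^{2/3}\log^9 n)$, for $\lambda=1$. For fixed $\lambda$, the constant cannot be replaced by $o(1)$.

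As an application, we show that the unary unbiased black-box complexity of OneMax is $n\ln n-c_1n-c_2\ln n+O(1)$ with explicit constants, where $c_2\approx0.620$.

**Keywords** Runtime Analysis; Parameter Control; Black-Box Complexity

## 1 Introduction

Precise runtime analyses of evolutionary algorithms (EAs) are largely motivated by the choice of parameters. The expected runtime is hard to optimize directly, whereas the expected progress of one generation, the drift, is easy to compute. It is therefore important to know how much is lost when parameters are derived from the drift alone.

Gießen and Witt [GW18] studied this for the (1+λ) EA on OneMax with static rate $c/n$ and constant $c$ and $\lambda$. They showed that the sum of the inverse drifts gives the expected runtime up to a factor $1-O(n^{-1/3}\ln n)$, and they optimized $c$ on this basis. For the standard (1+1) EA, whose runtime has a known asymptotic expansion [HPR+18], Hwang and Witt [HW19] found that the sum is too large by $(e/2)\ln n+O(1)$.

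If the rate may change during the run, the natural rule is to maximize the drift in every generation. Such rates were already computed by Bäck [Bäc92]. Doerr, Doerr and Yang [DDY20] proved for $\lambda=1$ that a drift maximizer is within $O(n^{2/3}\log^9n)$ steps of the best unary unbiased algorithm. They determined the corresponding black-box complexity as $n\ln n-c_1n\pm o(n)$. Buskulic and Doerr [BD21] showed that drift maximization is not exactly optimal. In their computations, however, it lost less than one step against the best elitist rule, both for randomized local search and for the (1+1) EA.

For larger $\lambda$, the order of the best possible runtime is known [BLS14], and a self-adjusting rate attains it for $45\le\lambda=n^{O(1)}$ [DGWY19]. Buzdalov and Doerr [BD20] computed optimal and drift-maximizing rates numerically and expected the near-optimality result to extend to this setting.

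We prove that the loss is bounded by an absolute constant for all $\lambda\le\exp(n^{1/1000})$. The result covers standard bit mutation, mutation with a common number of flipped bits, and arbitrary unary unbiased variation. In each class, the drift maximizer is compared with all algorithms of that class, including non-elitist ones with unlimited memory.

The sum of inverse drifts cannot give this accuracy, since its own error is logarithmic already for $\lambda=1$. That error is governed by the second moment of the progress. Our main argument shows that a mutation of nearly maximal drift has nearly the same second moment as the maximizer, in the ranges where the error accumulates. An algorithm that seeks a larger second moment has to give up drift, and its net benefit over the whole run is bounded.

Section 2 defines the algorithms and collects tools. Section 3 derives the main theorem from two properties of the maximal drift, which are established in Section 4. Section 5 evaluates the optimal runtime for fixed $\lambda$ and shows that a constant loss does occur.

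## 2 Preliminaries

### 2.1 Algorithms

We minimize $\mathrm{OneMax}(x)=|x|$, the number of ones in $x\in\{0,1\}^n$. Mutation with *radius* $r$ flips a uniformly random set of $r$ bits. An *action* prescribes the $\lambda$ independent mutations of a generation. We consider three classes of actions.

- **EA:** all offspring flip each bit independently with a common probability $p\in[0,1]$.
- **RLS:** all offspring use a common radius $r\in\{0,\dots,n\}$.
- **UB:** offspring $i$ uses its own radius $r_i$.

An *algorithm of a class* starts with a uniformly random point. In each generation it chooses an action and a parent among all points sampled so far. In class UB, each offspring may have its own parent. The choices may be random and may depend on all fitness values seen.

The runtime $T$ is the number of generations until $0^n$ is sampled, and $\mathrm{OPT}$ is the infimum of $E(T)$ over the class. Every unary unbiased operator is a mixture of radii [DDY20, Lemma 1]. Hence $\mathrm{OPT}$ for UB is the $\lambda$-parallel unary unbiased black-box complexity [LW12, BLS14], counted in generations, up to one generation for initialization.

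For a parent with $k$ ones and an action $a$, let the *gain* $Y_i$ be $k$ minus the number of ones of offspring $i$. Define
$$Y=\max\{0,Y_1,\dots,Y_\lambda\},\qquad \Delta_a(k)=E(Y),\qquad \Delta^*(k)=\max_a\Delta_a(k).$$
The *loss* of $a$ at $k$ is $\delta_a=1-\Delta_a(k)/\Delta^*(k)$.

> **Algorithm 1** Drift maximizer
>
> Choose $x$ uniformly at random.
> **for** $t\leftarrow1,2,\dots$ **do**
> &emsp;Choose any action $a$ with $\Delta_a(|x|)=\Delta^*(|x|)$.
> &emsp;Create $\lambda$ offspring of $x$ using $a$, and let $y$ be a best one.
> &emsp;**if** $|y|\le|x|$ **then** $x\leftarrow y$.

Throughout, $\lambda\le\exp(n^{1/1000})$ and $L=1+\ln\lambda$. For $0<k<n/2$ we write
$$d=\frac n2-k,\qquad u=\frac{2d}{n},\qquad \theta=\ln\frac{n-k}{k},\qquad \nu=\frac{u^2k}{L}.$$
Note that $2\le\theta/u=O(1+\theta)$. Unless stated otherwise, hidden constants are absolute and $n$ is sufficiently large. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

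### 2.2 Drift Theorem

We use additive drift [HY04] in a form that allows errors to be paid for along the trajectory.

**Theorem 1** *Let $(X_t)$ be a non-increasing process on $\{0,\dots,n\}$, adapted to $(\mathcal F_t)$, and let $\tau$ be its hitting time of $0$. Let $\Psi$ be a real function with $\Psi(0)=0$. Let $B_t=B(X_t,X_{t+1})\ge0$ satisfy $\sum_tB_t\le b$ surely.*

*(i) If $E(\Psi(X_t)-\Psi(X_{t+1})-B_t\mid\mathcal F_t)\le1$ for $t<\tau$, then $E(\tau\mid\mathcal F_0)\ge\Psi(X_0)-b$.*

*(ii) If $E(\Psi(X_t)-\Psi(X_{t+1})+B_t\mid\mathcal F_t)\ge1$ for $t<\tau$, then $E(\tau\mid\mathcal F_0)\le\Psi(X_0)+b$.*

*Proof.* Sum over $t<\min\{\tau,N\}$ and take expectations. Since $\Psi$ is bounded, this shows in (ii) that $\tau$ is almost surely finite. In (i) we may assume so. Now let $N\to\infty$. □

We call a function $B\ge0$ a *charge* if its sum along every non-increasing sequence is $O(1)$.

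### 2.3 Tail Bounds

We need three classical facts.

**(F1)** [Hoe63] A convex function of a sample sum has no larger expectation without replacement than with replacement. In particular, the gain at radius $r$ deviates from its mean by at least $z$ in a given direction with probability at most $e^{-z^2/(2r)}$. The bound $e^{-z^2/n}$ holds for all our operators: complement the set of flipped bits if $r>n/2$, and use Hoeffding's inequality bitwise for class EA.

**(F2)** [VM82] A hypergeometric variable is distributed as a sum of independent Bernoulli variables.

**(F3)** [Fel43] Let $S$ be a sum of independent centred variables of absolute value at most $2$, with sufficiently large variance $\varsigma^2$. Uniformly for $0\le z\le\varsigma^{1/3}$,
$$\Pr(S>z\varsigma)=(1-\Phi(z))\big(1+O((1+z^3)/\varsigma)\big).$$

**Lemma 2** *For every action, $\Delta_a$ is non-decreasing in $k$. For $0<k<n/2$ and $g\ge0$,*
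$$\Pr(Y\ge g)\le\lambda e^{-\theta g},\qquad \Omega(\min\{1,\lambda k/n\})\le\Delta^*(k)\le L/\theta .$$

*Proof.* Change a zero of the parent into a one and flip the same sets of bits. Each $Y_i$ grows by $0$ or $2$, which proves monotonicity.

Since $\frac kne^\theta+(1-\frac kn)e^{-\theta}=1$, (F1) gives $E(e^{\theta Y_i})\le1$ for every radius, and hence for mixtures of radii. Markov's inequality and a union bound give the tail bound. Integrating $\min\{1,\lambda e^{-\theta g}\}$ gives $L/\theta$. For the lower bound, use $p=1/n$ or $r=1$. □

## 3 Matching Lower and Upper Bounds

Our main result is the following.

**Theorem 3** *There is an absolute constant $C$ such that in each of the classes EA, RLS and UB, for all $n$ and all $\lambda\le\exp(n^{1/1000})$, every drift maximizer satisfies*
$$\mathrm{OPT}\le E(T)\le\mathrm{OPT}+C .$$

We first reduce a generation of an arbitrary algorithm to an action at its best point. As in [LW12, BLS14, DDY20], we measure the distance to the optimum or its complement.

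**Lemma 4** *For any algorithm, let $X_t$ be the minimum of $\min\{|y|,n-|y|\}$ over all points $y$ sampled up to generation $t$. Let $\mathcal F_t$ include the choices for generation $t+1$. If $0<X_t=k<n/2$, the class contains an action $a$ whose progress $Y$ at $k$ satisfies*
$$\Pr(X_t-X_{t+1}\ge g\mid\mathcal F_t)\le\Pr(Y\ge g)+\lambda e^{-(d+g)^2/n}\qquad(g>0). \tag{1}$$

*Proof.* Complementing the parent or the set of flipped bits complements the offspring. So we may assume that the parent has $m\in[k,n/2]$ ones and that $p\le1/2$ or $r\le n/2$. The offspring then has at most $n/2$ ones in expectation. By (F1), the last term of (1) covers offspring with at least $n-k+g$ ones.

It remains to treat offspring with at most $k-g$ ones. In class EA, a bitwise coupling shows that the same rate at $k$ yields stochastically fewer ones.

For a radius $r\ge1$, let $N$ and $N'$ count the flipped ones for the parameters $(m,r)$ and $(m-1,r-1)$. The ratio $\Pr(N'+1=i)/\Pr(N=i)$ is proportional to $i/(n-m-r+1+i)$, which increases in $i$. Thus $N'+1$ stochastically dominates $N$. The two offspring have $m+r-2N$ and $m+r-2(N'+1)$ ones, respectively. By induction, radius $r-(m-k)$ at $k$ is stochastically at least as good. If $r<m-k$, no improvement was possible and we take radius $0$. This reduction preserves a common radius when the parent is common. □

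Next we divide the state space. Let $C_0$ be a sufficiently large absolute constant, and set
$$k_0=\Big\lfloor\frac{n}{100\lambda}\Big\rfloor,\qquad k_1=\max\{k_0,\lfloor\sqrt n\rfloor\},\qquad k_2=\max\{k<n/2:\nu(k)\ge C_0\}.$$
Let $K$ be the set of integers in $[k_1/2,k_2]$. On $K$ we have $k=\Omega(n/\lambda)$ and
$$\nu\ge C_0,\qquad \theta/u=O(L),\qquad uk=\Omega(\sqrt n). \tag{2}$$
The hidden constants in the lemmas do not depend on $C_0$. We also put $\gamma=1/20$ and $g_0=\max\{1,\lfloor\ln\lambda/\ln n\rfloor-1\}$.

The following two lemmas are proved in Section 4. The first provides a regular version $h$ of the maximal drift.

**Lemma 5** *There is a non-decreasing $h\colon\{1,\dots,k_2\}\to\mathbb R^+$ with $h(k)=\Delta^*(\max\{k,g_0\})$ for $k\le k_1$ such that, with $\varepsilon(k)=h(k)-h(k-1)$,*

*(a) $h=\Theta(L/\theta)$, $\;\Delta^*=(1+O(\nu^{-2}))h$ and $\varepsilon=O(\nu^{\gamma-1})$ on $K$;*

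*(b) $\sum_{j:\,j-1,j\in K}\nu(j)^{2\gamma}|\varepsilon(j)-\varepsilon(j-1)|=O(1)$;*

*(c) $\sum_{j\in K}\nu(j)^{-5/4}/h(j)=O(1)$.*

The second lemma compares the progress with a Gaussian model. For $\sigma\in[0,\infty)^\lambda$ let
$$W(\sigma)=\max\{0,\ \sigma_iZ_i-\sigma_i^2/2:1\le i\le\lambda\}.$$
The mean of $W(s,\dots,s)$ tends to $0$ as $s\to0$ or $s\to\infty$, so it has a maximizer $s^*>0$. Define
$$W^*=W(s^*,\dots,s^*),\qquad A=E(W^*),\qquad \kappa=\frac{E((W^*)^2)}{2A^2}.$$

**Lemma 6** *We have $\kappa=O(1)$. For $k\in K$ and every action $a$,*
$$\left|\frac{E\binom Y2}{\Delta^*(k)^2}-\kappa\right|=O\big(\delta_a^{1/3}+\nu^{-1/3}+\eta\big),\qquad
\eta=\begin{cases}u^{1/15}&\text{if }u\le L^{-10},\\ \sqrt{\theta/(uL)}&\text{otherwise.}\end{cases}$$

We now correct the variable drift potential [Joh10, GW18] by two second-order terms. Let $\pi^*=1/(2e)$ in class EA and $\pi^*=0$ otherwise. Put $w(1)=0$, $w(j)=1/h(j-1)-1/h(j)$ for $j\ge2$, and $\omega(j)=\pi^*\lambda(j/n)^2w(j)/h(j)$. Define
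$$G(k)=\sum_{j=1}^k\frac1{h(j)},\qquad
\Psi(k)=G(k)-\kappa\ln\frac{h(\max\{k,k_1\})}{h(k_1)}-\sum_{j=1}^{\min\{k,k_0\}}\omega(j).$$

**Lemma 7** *On the states $1\le k\le k_2$, the function $\Psi$ and a suitable charge satisfy condition (i) of Theorem 1 for the process of Lemma 4. They satisfy condition (ii) for the number of ones in the parent of a drift maximizer.*

*Proof.* Condition on $\mathcal F_t$ with $X_t=k$. Functions without argument are evaluated at $k$. Write
$$D=k-X_{t+1},\qquad \nabla=\Psi(k)-\Psi(k-D),\qquad \delta=\max\{0,1-E(D)/\Delta^*\}.$$
Let $a$ be the action from Lemma 4 or the maximizing action, respectively. For the drift maximizer, $D=Y$ and $\delta=0$. It suffices to find an error $\alpha(k)\ge0$ and charges $B,B'$ such that
$$E(\nabla)\le1-\delta/2+\alpha+E(B),\qquad\text{and}\qquad E(\nabla)\ge1-\alpha-E(B)\ \text{ for the maximizer,} \tag{3}$$
$$\alpha\le\delta/2+E(B'). \tag{4}$$
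For $g_0\le k\le k_1$, the last term of (1) is $e^{-\Omega(n)}$ and $1\le\delta+E(D)/h$. There, (4) holds as soon as $\alpha\le1/2$ and $\alpha D/h$ is a charge.

**Case 1: $k\le k_0$.** Let $x=k/n$. Here $g_0=1$, and Lemma 2 gives $\Pr(Y\ge g)\le\lambda(2x)^g$ and $h=\Theta(\lambda x)$.

Radius $r$ yields an improvement with probability at most $2^rx^{\lfloor r/2\rfloor+1}$. Hence the improving offspring together flip $O(\lambda x)$ ones in expectation. In the coupling of Lemma 2 between $k-1$ and $k$, the progress differs only if such an offspring flips the distinguished bit. Thus $\varepsilon=O(\lambda x/k)=O(\lambda/n)$ for $k\ge2$, which gives
$$w=O\Big(\frac1{hk}\Big),\qquad \omega=O\Big(\frac1{\lambda k}\Big),\qquad \frac1{h(k-g)}-\frac1h=O\Big(\frac{g^2}{hk}\Big)\quad(0\le g<k).$$
Therefore $G(k)-G(k-D)$ equals $D/h+w\mathbf 1_{D\ge2}$, with an error $O(D^3/(hk))$ if $D\ge3$. The sum of the $\omega(j)$ decreases by $\omega D$, with an error $O(D^2/(\lambda k))$ if $D\ge2$. Taking expectations,
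$$E(\nabla)=1-\delta+w\big(\Pr(D\ge2)-\pi^*\lambda x^2(1-\delta)\big)+O(x/n). \tag{5}$$

Let $\pi_r$ be the probability of flipping exactly $r$ bits under $a$, averaged over the offspring. A radius $r\ge3$ gains at least $2$ with probability at most $2^rx^{\lceil r/2\rceil+1}=O(x^3)$. By inclusion–exclusion,
$$\Delta_a=\lambda x(\pi_1+O(\lambda x)),\qquad \Pr(Y\ge2)=\lambda x^2(\pi_2+O(\lambda x+1/k)).$$
So $\pi_1$ is within $O(\delta_a+\lambda x)$ of its maximum over the class. In RLS and UB this maximum is $1$, and $\pi_2\le1-\pi_1$. In EA, with $z=pn$, we have $\pi_1=ze^{-z}+O(1/n)$ and $\pi_2=z^2e^{-z}/2+O(1/n)$, and $ze^{-z}$ has a unique, non-degenerate maximum at $1$. In all classes,
$$|\pi_2-\pi^*|=O(\sqrt{\delta_a+\lambda x}).$$

Insert this into (5), using (1), $\delta_a\le\delta+e^{-\Omega(n)}$ and $w\lambda x^2=O(1/n)$. Since $O(\sqrt\delta/n)\le\delta/2+O(n^{-2})$, we obtain (3) with $\alpha=O((\sqrt{\lambda x}+1/k)/n)$. Finally,
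$$\alpha/h=O\big((\lambda nk)^{-1/2}+k^{-2}\big).$$
This bound decreases in $k$ and has sum $O(1)$ over $k\le k_0$. Hence $\alpha D/h$ is a charge.

We note for later that $\omega(j)=O(1/j)$ and $1/h=O(n)$ imply $|\Psi|=O(n^2)$.

**Case 2: $k_0<k\le k_1$.** Here $k\le\sqrt n$.

Suppose first that $g_0\ge2$. From $j\le g_0$ ones, rate $1/n$ or radius $j$ creates the optimum with probability at least $n^{-j}/e\ge n/(e\lambda)$. Thus $\Delta^*(j)\ge j-1/2$, and the drift maximizer finishes in one generation with probability at least $1/2$. For $k<g_0$ we have $0\le\nabla\le1$, so a charge of $2$ on the final step proves the lemma for these states.

Now let $k\ge g_0$, with $g_0$ arbitrary, and put $\Gamma=3L/\ln n+30=O(g_0)$. Since $\theta\ge(\ln n)/3$, we have $\Pr(D>\Gamma)\le n^{-10}$. If $1\le D\le\Gamma$, every $j\in(k-D,k]$ has $h(j)=\Omega(g_0)$. For $g_0\ge2$ this follows from the previous paragraph, and for $g_0=1$ from $j=\Omega(k)=\Omega(n/\lambda)$. For such steps,
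$$0\le G(k)-G(k-D)-\frac Dh\le\Gamma\Big(\frac1{h(k-D+1)}-\frac1h\Big).$$
The right-hand side is a charge, because it telescopes to $O(\Gamma/g_0)$.

The sum of the $\omega(j)$ changes only in the step that leaves this range, and only if $k_0\ge2$. Then $g_0=1$, so a step with $D\le\Gamma$ changes it by $O(1)$, which is also a charge. Thus (3) and (4) hold with $\alpha=O(n^{-8})$.

**Case 3: $k_1<k\le k_2$.** By (2) and Lemma 5, $h=\Omega(1/u)$ and $h=O(uk/\nu)$. As $d^2/n\ge L\nu/2$, the last term of (1) is at most $e^{-\nu/4}e^{-ug}$. It contributes $O(\nu^{-2})$ to $E(D/h)$ and to $E(D^2/h^2)$. In particular,
$$E(D)/h=1-\delta+O(\nu^{-2}),\qquad \delta_a\le\delta+O(\nu^{-2}).$$

Call a step *long* if $D>\nu^\gamma h$. For $g\ge\nu^\gamma h$, Lemma 2 and (1) give $\Pr(D\ge g)\le2e^{-\Omega(g/h)}$. If $D\le k/2$, then $\theta(k-D)\le\theta+4D/k$, so $h/h(k-D)=O(1+D/h)$ and
$$|\Psi(k)-\Psi(k-D)|=O(1+D^2/h^2). \tag{6}$$
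Moreover, $\Pr(D>k/2)=e^{-\Omega(\sqrt n)}$ by (2). So long steps contribute $O(\nu^{-2})$ to the expectations of $|\nabla|$, $D/h$ and $D^2/h^2$.

Within a short step, $u$, $\theta$, $\nu$ and $h$ change by a factor of at most $2$. Let $V=\sum_{k-D<j\le k}|\varepsilon(j)-\varepsilon(j-1)|$. For $g\le D$, the difference $h-h(k-g)$ equals $g(\varepsilon+O(V))$ and is also $O(\nu^{2\gamma-1}h)$. Taylor expansion gives
$$G(k)-G(k-D)=\frac Dh+\frac{\varepsilon}{h^2}\binom D2+O(\nu^{2\gamma}V+\nu^{5\gamma-2}),$$
$$\ln\frac{h}{h(k-D)}=\frac{\varepsilon D}{h}+O(\nu^{\gamma}V+\nu^{4\gamma-2}).$$
By Lemma 5(b), $\nu^{2\gamma}V$ on short steps is a charge. A short step that ends below $k_1$ causes a further error $O(1)$, which occurs at most once. Up to the expectation of a charge, we thus have
$$E(\nabla)=1-\delta+\varepsilon\left(\frac{E\binom D2}{h^2}-\kappa\frac{E(D)}h\right)+O(\nu^{5\gamma-2}).$$
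By (1) and Lemma 6, the bracket is at most $O(\delta^{1/3}+\nu^{-1/3}+\eta)$. For the maximizer its absolute value is $O(\nu^{-1/3}+\eta)$. Young's inequality gives $O(\varepsilon\delta^{1/3})\le\delta/2+O(\varepsilon^{3/2})$. This proves (3) with
$$\alpha=O(\varepsilon\eta+\nu^{-5/4}).$$

It remains to show (4). By (2), $\eta=O(1)$. For large $C_0$ we therefore have $\alpha\le1/4$ and $E(D\mathbf 1_{\rm short})/h\ge1/2-\delta$. Hence
$$\alpha\le\delta/2+2\alpha E(D\mathbf 1_{\rm short})/h .$$
On short steps, $\nu^{-5/4}D/h$ is a charge by Lemma 5(c), and $\varepsilon D/h\le\ln(h/h(k-D))+\nu^\gamma V$. So we only need that $\eta\ln(h/h(k-D))$ on short steps is a charge.

Group the steps by $\lfloor\log_2\theta\rfloor$. Since $h=\Theta(L/\theta)$ is monotone, the logarithms sum to $O(1)$ in each group. The maxima of $\eta$ over the groups also sum to $O(1)$:

- Where $u\le L^{-10}$, we have $\theta=O(1)$ and $\eta\le\theta^{1/15}$, which gives a geometric series.
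- There are $O(1+\ln L)$ further groups with $\theta\le1$, each with $\eta=O(L^{-1/2})$.
- For $1<\theta=O(L)$ we have $\eta=O(\sqrt{\theta/L})$, again a geometric series. □

*Proof of Theorem 3.* Bounded $n$ can be absorbed into $C$. We show that every algorithm needs at least $\Psi(k_2)-O(1)$ expected generations and that the drift maximizer needs at most $\Psi(k_2)+O(1)$.

Consider the respective process of Lemma 7, and let $t_0$ be the first time with $X_t\le k_2$. By Theorem 1, the expected remaining time is at least $\Psi(X_{t_0})-O(1)$ in the first case and at most $\Psi(X_{t_0})+O(1)$ in the second.

Let $R=\sqrt{nL}$. With $C_0$ now fixed, both $n/2-k_2$ and $h(k_2)$ are $\Theta(R)$. Put $U=(k_2-X_{t_0})/R$. From (6) and $|\Psi|=O(n^2)$ we get
$$|\Psi(k_2)-\Psi(X_{t_0})|=O(1+U^6). \tag{7}$$

Let $z_0$ be the distance of the initial fitness from $n/2$, so that $E(z_0^6)=O(n^3)$. The offspring of a parent with $m$ ones has expected fitness between $m$ and $n-m$. Hence (F1) gives, for $t<t_0$ and $y\ge1$,
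$$\Pr(X_{t+1}\le k_2-z_0-yR\mid\mathcal F_t)\le2\lambda e^{-Ly^2}\le2e^{-y^2}.$$
Truncate $y$ at a large constant and sum the contribution of the remaining tail over all $t<t_0$. For every constant $c'>0$ this yields
$$E(U^6)\le O(1)+c'E(t_0), \tag{8}$$
where the hidden constant depends on $c'$.

For an arbitrary algorithm we may assume $E(t_0)<\infty$. With $c'$ small, (7) and (8) give
$$E(T)\ge E(t_0)+\Psi(k_2)-O(1+E(U^6))\ge\Psi(k_2)-O(1).$$

Before $t_0$, the maximizer has drift at least $\Delta^*(k_2)=\Omega(R)$. By additive drift, $E(t_0)$ is finite and at most $O(E(X_0-X_{t_0})/R)=O(1+E(U^6))$. By (8), both $E(t_0)$ and $E(U^6)$ are $O(1)$. Now (7) gives $E(T)\le\Psi(k_2)+O(1)$. □

## 4 Approximating the Maximal Drift

This section proves Lemmas 5 and 6. We begin with the size of the maximal drift.

**Lemma 8** *For $k\in K$ and $\xi=1/\nu+\sqrt{\theta/(uL)}$, we have $\Delta^*\ge(1-O(\xi))L/\theta$ and $\Delta^*=\Theta(L/\theta)$.*

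*Proof.* Standard bit mutation is a mixture of radii. A lower bound on $\Pr(Y_1\ge g)$ for some rate therefore also holds for some radius, and it suffices to prove such bounds for rates.

For the first claim we may assume that $\xi$ is small. Let $L/(2\theta)\le\mu\le L/\theta$ and $p=\mu/(un)$. Then $\mu/(uk)\le1/\nu$ and
$$E(e^{\theta Y_1})=\Big(1+\frac\mu k\Big)^k\Big(1-\frac\mu{n-k}\Big)^{n-k}\ge e^{-2\mu^2/k}\ge e^{-L/\nu}.$$
Reweight the distribution by $e^{\theta Y_1}$. The bits remain independent. Under the new distribution, $Y_1$ has mean
$$\frac{p(n-k)}{1+\mu/k}-\frac{pk}{1-\mu/(n-k)}=\mu(1-O(1/\nu))$$
and variance at most $2pn\le4\xi^2\mu^2$. By Chebyshev's inequality, $|Y_1-\mu|\le C_1\xi\mu$ with probability at least $1/2$, for an absolute constant $C_1$.

Choose $\mu=(1-(C_1+2)\xi)L/\theta$ and undo the reweighting:
$$\Pr(Y_1\ge(1-C_1\xi)\mu)\ge\tfrac12e^{-L/\nu-(1+C_1\xi)\theta\mu}\ge\frac{e^{\xi L}}{2e\lambda}.$$
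Since $\xi L\ge1/\xi$, all $\lambda$ offspring fail with probability $O(\xi)$. This proves the first claim.

The second claim follows if $\xi$ is small. It follows from Lemma 2 if $L/\theta$ is at most a large constant. In the remaining case, $u$ is below a small constant and $L=O(1)$. Take $p=1/(u^2n)$. Then $Y_1$ has mean $-1/u$ and variance $\Theta(u^{-2})$, so the Berry–Esseen theorem gives $\Pr(Y_1\ge1/u)=\Omega(1)$. □

### 4.1 The Gaussian model

The variable $W(\sigma)$ is the normalized progress in the sphere model of evolution strategies [Rec73], with one step size per offspring. We show that equal step sizes are optimal, and that every nearly optimal choice has nearly the same distribution.

**Theorem 9** *Let $H_\sigma$ and $H$ be the distribution functions of $W(\sigma)$ and $W^*$. For all $\lambda$ and $\sigma$,*
$$A-E(W(\sigma))\ge\int_0^\infty\big(\sqrt{H_\sigma(g)}-\sqrt{H(g)}\big)^2\,dg .$$

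*Proof.* For $g\ge0$ let $F_s(g)=\Phi(g/s+s/2)$ and $F_0=1$. Then $H_\sigma=\prod_iF_{\sigma_i}$ and $H=F_{s^*}^\lambda$. Define $J(s)=-\int_0^\infty H\ln F_s\,dg$. The inequality $\ln y\le2(\sqrt y-1)$ implies
$$H_\sigma-H\ge H\ln(H_\sigma/H)+(\sqrt{H_\sigma}-\sqrt H)^2 .$$
The left side integrates to $A-E(W(\sigma))$, and the logarithmic term to $\sum_i(J(s^*)-J(\sigma_i))$. So it suffices to show that $s^*$ maximizes $J$.

The derivative of $E(W(s,\dots,s))$ at $s^*$ is $\lambda J'(s^*)$, so $s^*$ is a critical point of $J$. We prove that $J''(s)<0$ at every critical point $s>0$. Then there is only one, and it is the global maximum.

Fix a critical point $s=2\beta$. Let $m=\varphi/\Phi$ and $M(x)=x+\beta+m(x+\beta)$. We have $m'(z)=-m(z)(z+m(z))$, and $M'(x)=\operatorname{Var}(Z\mid Z<x+\beta)>0$. Let $x$ be a random variable on $[0,\infty)$ with density $f$ proportional to $H(sx)m(x+\beta)$, and put $v=x-\beta$. Differentiation under the integral shows that $J'(s)$ and $J''(s)$ are positive multiples of $E(v)$ and $E(Mv^2)-2E(x)$, respectively. Thus $E(v)=0$, and we must prove
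$$S:=E(Mv^2)<2\beta .$$
Write $V=E(v^2)$ and $Q=E(Mv)=\operatorname{Cov}(M,x)>0$.

The function
$$\ell(x)=\frac{d}{dx}\ln H(sx)=\lambda\frac s{s^*}\,m\Big(\frac{sx}{s^*}+\frac{s^*}2\Big)$$
is positive and satisfies $\ell'\le-\beta\ell$. Hence $\ell$, $\ell-M$ and $(x+1/\beta)\ell$ are decreasing. Since $f'/f=\ell-M$, integration by parts gives, for polynomials $\psi$,
$$E(M\psi)=E(\psi')+E(\ell\psi)+\psi(0)f(0). \tag{9}$$
We also use the following rule: if $\rho$ is decreasing and $\chi$ has mean zero and one sign change, from negative to positive, then $E(\rho\chi)\le0$.

First take $\psi=(x+1/\beta)v=v^2+(\beta+1/\beta)v$. The rule with $\chi=v$ gives $E(\ell\psi)\le0$, and $\psi(0)<0$. So (9) yields
$$S\le(\beta+1/\beta)(1-Q). \tag{10}$$

Next take $\psi=x(x-\beta-V/\beta)=v^2+(\beta-V/\beta)v-V$, which has mean zero. The rule with $\rho=\ell-M$ and (9) give $E(\psi')=\beta-V/\beta\ge0$, that is, $V\le\beta^2$. The rule with $\rho=\ell$ then gives $S\le\beta-V/\beta+V\,E(M)$. Since $\beta m(\beta)\le2\varphi(1)<1/2$, we have $E(M)<2\beta+1/(2\beta)$. Hence
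$$S<\beta+\frac V\beta\Big(2\beta^2-\frac12\Big). \tag{11}$$

If $\beta^2\le3/4$, then (11) and $V\le\beta^2$ give $S<2\beta$. If $\beta\ge1$, then (10) does. So let $3/4<\beta^2<1$. For $V\le1/2$, (11) gives $S<\beta+3/(4\beta)<2\beta$. Suppose $V>1/2$. For $z\ge\beta$ we have $\Phi(z)>0.8$, hence $zm(z)<0.31$ and $m(z)^2<0.12$. Thus $M'>1/2$ and $Q\ge V/2>1/4$. Now (10) gives $S<\frac34(\beta+\frac43\beta)<2\beta$. □

We record some estimates for this model. By Markov's inequality, $\Pr(W(\sigma)>g)\le\lambda e^{-g}$, so $A\le L$. Let $\bar Z=\max_{i\le\lambda}Z_i$. Then $A\ge E(\bar Z)^2/2\ge L-O(\sqrt L)$. As $A$ is positive and non-decreasing in $\lambda$, also $A=\Theta(L)$. The tail bound gives $E((W^*)^2)\le L^2+O(L)$, so
$$\kappa=1/2+O(L^{-1/2}). \tag{12}$$

With $P=\Pr(\bar Z>s^*/2)$, the first-order condition for $s^*$ reads $E(\bar Z\,\mathbf 1_{\bar Z>s^*/2})=s^*P$. Therefore
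$$A=\frac{(s^*)^2P}{2},\qquad E\big((s\bar Z-(s^*)^2/2)^+\big)\ge A\Big(\frac{2s}{s^*}-1\Big)\quad(s\ge0). \tag{13}$$
Since $P\le\min\{1,\lambda e^{-(s^*)^2/8}\}$, we get $s^*=\Omega(1)$ and $s^*=O(\sqrt L)$.

### 4.2 The second moment of the progress

For an action with radii $r_i$, where $r_i=pn$ in class EA, define
$$\varsigma_i^2=r_i(1-r_i/n),\qquad \tilde Y=\max\{0,\ \varsigma_iZ_i-r_iu:1\le i\le\lambda\},\qquad \tilde h(k)=\max_aE(\tilde Y).$$
As a function of real $k<n/2$, $\tilde h$ is convex and non-decreasing. With $\sigma_i=2u\varsigma_i$ we have $2u\tilde Y\le W(\sigma)$. By Theorem 9, $\tilde h\le A/(2u)$.

**Lemma 10** *Let $k\in K$ and $u\le L^{-10}$. Then $\tilde h\ge(1-O(u^2+1/\nu))A/(2u)$, and for every action*
$$\int_0^\infty|\Pr(Y>g)-\Pr(\tilde Y>g)|\,dg=O(u^{1/5}L/u).$$

*Proof.* Use $r=\lfloor(s^*/(2u))^2\rfloor$ for all offspring. Then $r/n=O(1/\nu)$, $\;2u\varsigma_i=s^*(1-O(u^2+1/\nu))$ and $2ru^2\le(s^*)^2/2$. The first claim follows from (13).

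Both tails in the second claim are at most $\lambda e^{-2ug}$, so we may assume that $u$ is below a small constant. By (F2), $Y_i+r_iu$ is a sum of independent centred variables bounded by $2$. Its variance is $\varsigma_i^2$ in class EA and $\varsigma_i^2(1-u^2)n/(n-1)=\varsigma_i^2(1+O(u^2))$ otherwise.

Fix $g\ge u^{-1/2}$ and let $z_i=(g+r_iu)/\varsigma_i$, with $z_i=\infty$ if $\varsigma_i=0$.

- If $z_i>u^{-1/16}$, Bernstein's inequality and the Gaussian tail bound show that $\Pr(Y_i>g)$ and $1-\Phi(z_i)$ are both $\exp(-\Omega(u^{-1/8}))\le u/\lambda$.
- Otherwise $\varsigma_i\ge u^{-7/16}$, and (F3) gives $\Pr(Y_i>g)=(1-\Phi(z_i))(1+O(u^{1/4}))$.

For probabilities $q_i$ we have $\sum_iq_i\prod_{j\ne i}(1-q_j)\le1$. Relative changes of $O(u^{1/4})$ in the $q_i$ therefore change $\prod_i(1-q_i)$ by $O(u^{1/4})$. So the integrand is $O(u^{1/4})$ for $g\ge u^{-1/2}$. Splitting the integral at $u^{-1/2}$ and at $(L+\ln(1/u))/(2u)$ completes the proof. □

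*Proof of Lemma 6.* The bound on $\kappa$ follows from (12).

Let $u>L^{-10}$. Lemma 2 gives $E(Y^2)\le(1+O(1/L))(L/\theta)^2$. By Lemma 8, where $\xi=O(1)$ by (2),
$$(1-\delta_a)^2\le E(Y^2)/(\Delta^*)^2\le1+O(\xi),\qquad E(Y)/(\Delta^*)^2=O(\theta/L)=O(\xi).$$
Together with (12) and $L^{-1/2}\le\xi$, this proves the claim.

Now let $u\le L^{-10}$. Then $\theta=\Theta(u)$; for $\lambda=1$ this follows from (2). Put $\zeta=\delta_a+u^{1/5}+1/\nu$. By Lemma 10 and Theorem 9,
$$2u\Delta^*=A+O(L\zeta),\qquad A-O(L\zeta)\le E(2u\tilde Y)\le E(W(\sigma))\le A .$$
Consider the four variables
$$2uY/L,\qquad 2u\tilde Y/L,\qquad W(\sigma)/L,\qquad W^*/L .$$
The distribution functions of consecutive ones have squared $L^2$-distance $O(\zeta)$. For the first pair this is Lemma 10. The second pair is ordered, so its $L^1$-distance is the difference of the means. For the third pair it follows from Theorem 9.

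Each of the four variables exceeds $y$ with probability at most $e^{1-y}$. Write the second moments as tail integrals, split them at $2+|\ln\zeta|$, and apply the Cauchy–Schwarz inequality to the first part. This shows that the second moments differ by $O(\zeta^{1/3})$. Since $2u\Delta^*/L$ and $A/L$ are $\Theta(1)$, we get $E(Y^2)/(\Delta^*)^2=2\kappa+O(\zeta^{1/3})$. Finally, $E(Y)/(\Delta^*)^2=O(u)$. □

### 4.3 Regularity of the drift

*Proof of Lemma 5.* Let $k_*$ be the largest $k<n/2$ with $\nu(k)\ge n^{1/25}$. Define
$$h(k)=\begin{cases}\Delta^*(\max\{k,g_0\})&\text{if }k\le k_*,\\ \tilde h(k)\,\Delta^*(k_*)/\tilde h(k_*)&\text{if }k_*\le k\le k_2.\end{cases}$$
This function is non-decreasing.

For $k_*\le k\le k_2$ we have $u\le n^{-0.47}\le L^{-10}$ and $\nu=O(n^{1/25})$. Lemmas 8 and 10 give $\Delta^*/\tilde h=1+O(n^{-0.09})$, and hence $\Delta^*/h=1+O(\nu^{-2})$. By convexity, $\varepsilon$ is non-decreasing on $(k_*,k_2]$ and satisfies $\varepsilon(k)=O(\tilde h(k+d/2)/d)=O(1/\nu)$ there.

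Now fix $k\in K$ with $k\le k_*$, and let $a$ be a maximizing action at $k$. Here $\nu\ge n^{1/25}$, so $\Lambda:=L+10\ln n\le\nu^\gamma$. Discard every offspring that flips more than $4\Lambda/u^2$ bits or gains more than $\Lambda/u$, where $u=u(k)$. By (F1) and Lemma 2, this changes $\Delta_a$ at $k-1$, $k$ and $k+1$ by at most $n^{-9}$.

A remaining improvement flips $i$ ones and $j$ zeros, where $0<i-j\le\Lambda/u$ and $i+j\le4\Lambda/u^2=o(k)$. From a parent with $y$ ones, its probability is a constant multiple of the polynomial $P(y)=\binom yi\binom{n-y}j$. Put $\vartheta=\Lambda/(uk)$. For real $y\in[k-1,k+1]$,
$$0\le(\ln P)'=\sum_{l=j}^{i-1}\frac1{y-l}+\sum_{l=0}^{j-1}\frac{n-2y}{(y-l)(n-y-l)}=O(\vartheta),\qquad |(\ln P)''|=O\Big(\frac{i+j}{k^2}\Big)=O(\vartheta^2).$$
Hence $|P'|=O(\vartheta P)$ and $|P''|=O(\vartheta^2P)$.

For an integer $g\ge0$, let $q_l(y)$ be the probability that offspring $l$ is kept and gains more than $g$, viewed as a polynomial in $y$. It inherits these relative bounds. It lies in $[0,1]$, since it is non-negative and non-decreasing up to the integer $k+1$. Let $q=1-\prod_l(1-q_l)$. For independent events with probabilities $q_l$, the product rule gives
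$$|q'|=O(\vartheta)\Pr(\text{exactly one occurs}),\qquad |q''|=O(\vartheta^2)\Pr(\text{one or two occur}).$$
Both probabilities are at most $q$.

Summing $q$ over $g$ gives the truncated drift, which is at most $\Delta^*(k+1)=O(L/u)$. Its first two derivatives are therefore $O(\vartheta L/u)$ and $O(\vartheta^2L/u)$. Since $\Delta^*\ge\Delta_a$ with equality at $k$,
$$\varepsilon(k)=O(\Lambda/\nu),\qquad\text{and}\qquad \varepsilon(k+1)-\varepsilon(k)\ge-O\Big(\frac{\Lambda^2}{\nu uk}\Big)\ \text{ if }k<k_*. \tag{14}$$
With Lemma 8, this proves (a).

Divide $K$ into maximal intervals, called blocks, on which $\lfloor\log_2\min\{k,d\}\rfloor$ is constant. A block has length $O(uk)$, and $u,k,\theta,\nu$ vary on it by bounded factors. The values of $\nu$ grow geometrically from both ends of $K$. Hence the sum of $\nu^{-c}$ over the blocks is $O(1)$ for every fixed $c>0$.

By (14), the decreases of $\varepsilon$ in a block sum to $O(\nu^{2\gamma-1})$. This includes a possible decrease of $O(\nu^{\gamma-1})$ at $k_*$. As $0\le\varepsilon=O(\nu^{\gamma-1})$, the total variation of $\varepsilon$ in the block obeys the same bound. So a block contributes $O(\nu^{4\gamma-1})$ to (b).

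A block contributes $O(\nu^{-5/4}uk\theta/L)=O(\nu^{-1/4}(1+\theta))$ to (c). This is $O(\nu^{\gamma-1/4})$, because $\theta>1$ implies $\nu\ge n^{1/25}$. Summation over the blocks proves (b) and (c). □

## 5 Computation of Optimal Runtimes

The proof of Theorem 3 identifies the optimal runtime as $\Psi(k_2)+O(1)$. In this section $\lambda$ is fixed, and hidden constants may depend on it.

**Corollary 11** *For fixed $\lambda$, both $\mathrm{OPT}$ and the expected runtime of the drift maximizer equal*
$$\sum_{1\le k\le n/2}\frac1{\Delta^*(k)}-\Big(\frac\kappa2+\frac{e^2\pi^*}{\lambda}\Big)\ln n+O(1),$$
*where $\pi^*=1/(2e)$ in class EA and $\pi^*=0$ in the classes RLS and UB.*

*Proof.* Here $g_0=1$. By Lemma 5(a) and (c), replacing $h$ by $\Delta^*$ changes $G(k_2)$ by $O(1)$. The terms with $k_2<k\le n/2$ sum to $O(1)$, and $h(k_2)/h(k_1)=\Theta(\sqrt n)$.

In class EA, Case 1 of Lemma 7 gives $h(j)=(1+O(j/n))\lambda j/(en)$ and $h(j)/h(j-1)=1+O(1/j)$ for $2\le j\le k_0$. Hence
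$$\omega(j)=\frac{e^2\pi^*}{\lambda}\ln\frac{h(j)}{h(j-1)}+O\Big(\frac1n+\frac1{j^2}\Big).$$
The logarithms telescope to $\ln n+O(1)$. □

For $\lambda=1$, the term $(e/2)\ln n$ agrees with the one found for the static rate in [HW19]. The term with $\kappa$ comes from the large mutations early in the run.

### 5.1 The unary unbiased black-box complexity

For $0<x<1/2$ let
$$\Delta^\infty_r(x)=E\big((2\,\mathrm{Bin}(r,x)-r)^+\big),\qquad \Delta^\infty(x)=\max_{r\ge1}\Delta^\infty_r(x).$$
This approximation of the drift is also used in [DDY20]. Let $b=s^*/2$ for $\lambda=1$. It solves $\varphi(b)=2b(1-\Phi(b))$, so $b\approx0.6120$ and $A=2b^2(1-\Phi(b))\approx0.2025$. These are Rechenberg's constants for the (1+1) evolution strategy [Rec73]. Let $\gamma_E$ be Euler's constant.

**Theorem 12** *The unary unbiased black-box complexity of OneMax is*
$$n\ln n-c_1n-c_2\ln n+O(1),$$
*where*
$$c_1=\ln2-\gamma_E+\int_0^{1/2}\Big(\frac1x-\frac1{\Delta^\infty(x)}\Big)dx,\qquad c_2=\frac{1-2b^2}{2A}\approx0.620 .$$

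By [DDY20], $c_1$ lies between $0.2539$ and $0.2665$.

*Proof.* We evaluate Corollary 11 for class UB and $\lambda=1$. Let $x=k/n$, and let $\Delta_r$ be the true drift at radius $r$.

For $r\ge2$ and small $x$, both $\Delta_r$ and $\Delta_r^\infty$ are at most $r2^rx^{\lfloor r/2\rfloor+1}=O(x^2)$. So $\Delta^*(k)=\Delta^\infty(x)=x$ for $x$ below a constant $x_0>0$. As $\Delta^\infty$ is monotone, $1/x-1/\Delta^\infty(x)$ has bounded variation. With $1/\Delta^\infty(1/2)=0$, comparison of sum and integral gives
$$\sum_{1\le k\le n/2}\frac1{\Delta^\infty(k/n)}=n\ln n-c_1n+O(1). \tag{15}$$
By (F1), $\Delta^\infty\ge\Delta^*$, so the terms with $k>k_2$ contribute $O(1)$ here as well.

Let $x_0n\le k\le k_2$. Integrating the tail bound in (F1) shows that both drifts at radius $r$ are at most $e^{-ru^2/2}/u$. Both maxima are $\Omega(1/u)$, so only radii $r=O(u^{-2})$ matter. If $u$ exceeds a small constant $u_0$, these radii are bounded and $1/\Delta^*-1/\Delta^\infty=O(1/n)$.

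Now let $u\le u_0$ and $r=O(u^{-2})$, so that $r/n=O(1/\nu)$ is small. The ratio of the hypergeometric to the binomial probability of flipping $i$ ones is
$$\frac{\Pr(\mathrm{Bin}(n-r,x)=k-i)}{\Pr(\mathrm{Bin}(n,x)=k)}
=\sqrt{\frac{nx(1-x)}{(n-r)y(1-y)}}\;e^{-(n-r)\mathrm{KL}(y\|x)+O(1/n)}$$
by Stirling's formula. Here $y=(k-i)/(n-r)$, and $\mathrm{KL}$ is the binary relative entropy. The ratio is bounded above. Put $z=(i-rx)/\sqrt{rx(1-x)}$. Expanding in $y-x=-(i-rx)/(n-r)$ shows that the ratio equals
$$1+\frac r{2n}\Big(1-z^2+O\big((1+z^4)(r/n+r^{-1/2})\big)\Big). \tag{16}$$

With $s=2u\sqrt r$ we have $2u(2i-r)=sz\sqrt{1-u^2}-s^2/2$. Under the binomial law, the Berry–Esseen theorem and Hoeffding's inequality show that the distribution function of $z$ differs from $\Phi(t)$ by $O(r^{-1/4}e^{-\Omega(t^2)})$. Let $f(s)=E((sZ-s^2/2)^+)$ and $\zeta=\sqrt u+1/\nu$. Together with (16), we find that $2u\Delta_r^\infty$ and $2u\Delta_r$ both equal $f(s)+O(\zeta)$.

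Now $f(s)=s\,E((Z-s/2)^+)$, and the second factor is log-concave. Thus $(\ln f)''\le-1/s^2$, and a maximizing radius of either drift has $s=s^*+O(\sqrt\zeta)$. Integration by parts gives
$$E\big((1-Z^2)(sZ-s^2/2)^+\big)=-s\varphi(s/2),$$
which equals $-2A$ at $s^*$. For both maximizing radii, (16) therefore yields
$$\frac{\Delta_r}{\Delta_r^\infty}=1-\frac{b^2}{u^2n}\big(1+O(\sqrt\zeta)\big).$$
The quotient $\Delta^*/\Delta^\infty$ lies between these two ratios. Hence
$$\frac1{\Delta^*}-\frac1{\Delta^\infty}=\frac{b^2}{Ad}\big(1+O(\sqrt\zeta)\big).$$

Here $d$ ranges from $\Theta(\sqrt n)$ to $\Theta(n)$, and $\sqrt\zeta=O((d/n)^{1/4}+\sqrt n/d)$. So the sum in Corollary 11 exceeds (15) by $\frac{b^2}{2A}\ln n+O(1)$.

Finally, $E((W^*)^2)=4b^2(1-b^2)(1-\Phi(b))=2A(1-b^2)$, so $\kappa=(1-b^2)/A$. The coefficient of $\ln n$ is $b^2/(2A)-\kappa/2=-c_2$. The number of evaluations exceeds the number of generations by one. □

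### 5.2 Tightness of the additive bound

**Proposition 13** *For fixed $\lambda$ and large $n$, the drift maximizer of each class has $E(T)\ge\mathrm{OPT}+\Omega(1)$.*

*Proof.* The proof of Theorem 3 also applies to a fixed start in $[n/2-2\sqrt n,n/2]$, from which the maximizer thus needs at least $\Psi(k_2)-O(1)$ expected generations. For a large constant $y$ and a start $k\in[n/2-2y\sqrt n,\,n/2-y\sqrt n]$, it needs at most
$$\Psi(k)+O(1)\le\Psi(k_2)-\Omega(y^2)+O(\ln y).$$
Fix $y$ so that the second kind of start saves at least two generations.

With probability $\Omega(1)$, the initial fitness lies in $[n/2-\sqrt n,n/2]$. The maximal drift is then $\Omega(\sqrt n)$, while each offspring has non-positive mean gain. So the gain of some offspring has standard deviation $\Omega(\sqrt n)$. By (F2) and the central limit theorem, this offspring has fitness in $[n/2+y\sqrt n,\,n/2+2y\sqrt n]$ with probability $\Omega(1)$. Independently, by (F1), all other offspring have fitness at least $n/2-2\sqrt n$ with probability $\Omega(1)$.

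On this event, a competitor spends one generation complementing that offspring, using $p=1$ or $r=n$, and continues from the complement. In all other respects it acts as the maximizer. It saves at least one expected generation on an event of probability $\Omega(1)$. □

## Conclusions

For $\lambda\le\exp(n^{1/1000})$, maximizing the drift on OneMax loses only a constant number of generations against the best algorithm with the same mutation operators. Planning ahead, keeping an archive and giving up elitism together save no more than this constant. The same analysis determines the unary unbiased black-box complexity of OneMax up to $O(1)$.

We have not optimized the exponent $1/1000$ or computed the additive constant. It remains open whether the bound holds for all $\lambda$, and whether the loss converges as $n\to\infty$ for fixed $\lambda$.
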